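# A short proof of the smoothness of low order ANOVA terms for mixed-integer two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Leövey and Römisch: the ANOVA terms $f_u$, $|u|\le2$, $u\subsetneq\{1,\dots,d\}$, of a mixed-integer two-stage integrand have all mixed first weak derivatives. The hypotheses are theirs. The second stage has finitely many integer decisions and is primal and dual feasible for every $\xi\in\mathbb R^d$. The density has product form and fourth moments, and the polyhedral pieces of $f$ have no axis-parallel facet. We show that the hypotheses on the second stage force $f$ to be continuous. One estimate along coordinate lines then finishes the proof.

## Introduction

- Error bounds for randomized Quasi-Monte Carlo (RQMC) methods require mixed first derivatives (Dick-Kuo-Sloan 13). Two-stage integrands lack them, but their ANOVA terms may have them because integration smooths (Griebel-Kuo-Sloan 13, Griewank-Kuo-Leövey-Sloan 18).

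- For linear recourse under a geometric condition, all ANOVA terms but the highest are continuously differentiable and have second derivatives almost everywhere (Leövey-Römisch 15, Heitsch-Leövey-Römisch 16). These results are the closest predecessors of our Lemma.

- The mixed-integer theorem is stated in Leövey-Römisch 18, whose hypotheses (B1)–(B7) we follow, and is developed in Leövey-Römisch 20, 21. The last article also considers terms of higher order. We do not reprove that extension, and (B1)–(B7) do not suffice for it (Example 2).

- In Heitsch-Leövey-Römisch 16, and in the worked example of Leövey-Römisch 18, one integrates out one variable at a time and checks that the resulting piecewise formulas fit together. In the mixed-integer case, a first integration serves to remove jumps and a second one to remove kinks.

- The proof below computes no projection. It has two steps: **under (B2)–(B4) the integrand has no jumps** (Proposition 1), and **a kink at a location with a density is smoothed by averaging** (Lemma). It uses only linear programming duality and basic measure theory.

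## Mixed-integer two-stage stochastic programs

The program minimizes $\int f(\xi)\rho(\xi)\,d\xi$ over $x\in X\subseteq\mathbb R^m$, where $\rho$ is a probability density on $\mathbb R^d$ and

$$f(\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-Vx),$$

$$\Phi(q,t)=\inf\{\langle q_1,y_1\rangle+\langle q_2,y_2\rangle:\ W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\}.$$

The maps $q=(q_1,q_2)$ and $h$ are affine. We fix $x\in X$ throughout.

**Assumptions:**

**(B1)** $W_1$ and $W_2$ are rational.

**(B2)** For every $\xi\in\mathbb R^d$ the second-stage problem with right-hand side $h(\xi)-Vx$ is feasible.

**(B3)** For every $\xi\in\mathbb R^d$ some $v\le0$ satisfies $W_1^\top v=q_1(\xi)$ and $W_2^\top v=q_2(\xi)$.

**(B4)** Only finitely many integer decisions $y_2$ occur.

We need (B4) only in a weak form: there is a finite set $Z\subseteq\mathbb Z^{m_2}$ such that the restriction $y_2\in Z$ changes no value $f(\xi)$.

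**Proposition 1:** Under (B2)–(B4), $f$ is finite and continuous on $\mathbb R^d$.

The underlying fact is that the polyhedra belonging to different integer decisions share one recession cone. This is familiar from mixed-integer representability (Meyer 75, Jeroslow-Lowe 84). Continuity of linear programming values is also classical (Walkup-Wets 69), and we prove the case we need.

*Proof.* Write $h(\xi)-Vx=h_0+H\xi$ and $q_1(\xi)=q_0+Q\xi$. The cones

$$\mathcal T_1=\{t:\ W_1y\le t\text{ for some }y\},\qquad \mathcal U_1=\{W_1^\top v:\ v\le0\}$$

are finitely generated, hence closed. Let $\eta\in\mathbb R^d$ and $n\in\mathbb N$. The assumptions at $\xi=n\eta$ give

$$h_0+nH\eta-W_2\zeta_n\in\mathcal T_1\ \text{ for some }\zeta_n\in Z,\qquad q_0+nQ\eta\in\mathcal U_1 .$$

Divide by $n$ and let $n\to\infty$. Since $Z$ is finite, $H\eta\in\mathcal T_1$ and $Q\eta\in\mathcal U_1$. So there are $y(\eta)$ and $v(\eta)\le0$ with

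$$W_1y(\eta)\le H\eta,\qquad W_1^\top v(\eta)=Q\eta .$$

We choose them for the vectors $\pm e_k$ and extend the choice by the nonnegative combination $\eta=\sum_k(\eta_k^+e_k+\eta_k^-(-e_k))$. Then $y(\eta)\to0$ and $v(\eta)\to0$ as $\eta\to0$.

For $\zeta\in Z$ put $t_\zeta(\xi)=h_0+H\xi-W_2\zeta$ and

$$L_\zeta(\xi)=\inf\{\langle q_1(\xi),y\rangle:\ W_1y\le t_\zeta(\xi)\}.$$

Suppose this linear program is feasible at $\xi$. Its dual is feasible by (B3), so there are primal and dual solutions $\bar y,\bar v$ with equal values. The points $\bar y+y(\eta)$ and $\bar v+v(\eta)$ are primal and dual feasible at $\xi+\eta$. By weak duality,

$$\langle\bar v+v(\eta),\,t_\zeta(\xi+\eta)\rangle\ \le\ L_\zeta(\xi+\eta)\ \le\ \langle q_1(\xi+\eta),\,\bar y+y(\eta)\rangle\qquad(\eta\in\mathbb R^d).$$

Both bounds tend to $L_\zeta(\xi)$ as $\eta\to0$. Hence each $L_\zeta$ is either identically $+\infty$, or finite and continuous everywhere. By (B2) and (B4), at least one is finite and

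$$f(\xi)=\langle c,x\rangle+\min_{\zeta\in Z}\{\langle q_2(\xi),\zeta\rangle+L_\zeta(\xi)\}.\qquad\square$$

The function $\Phi$ itself may still jump in directions outside the range of $H$. The discontinuous multi-knapsack example in Leövey-Römisch 18 does not satisfy (B2), since it is infeasible for negative capacities.

## ANOVA decomposition

Let $\mathfrak D=\{1,\dots,d\}$ and $\rho(\xi)=\prod_k\rho_k(\xi_k)$. For $u\subseteq\mathfrak D$ write $\xi=(s,z)$, where $s$ collects the coordinates in $u$ and $z$ the others. Put

$$P_{-u}f(s)=\int f(s,z)\prod_{k\notin u}\rho_k(z_k)\,dz .$$

The ANOVA terms of $f\in L_{2,\rho}(\mathbb R^d)$ are (Kuo-Sloan-Wasilkowski-Woźniakowski 10)

$$f_u=\sum_{v\subseteq u}(-1)^{|u|-|v|}P_{-v}f. \tag{1}$$

Let $\partial^v=\prod_{i\in v}\partial_i$. The term $f_u$ *has all mixed first Sobolev derivatives* if the distributions $\partial^vf_u$, $v\subseteq u$, are locally integrable functions. In the examples we use the identity $\partial^uf_u=\partial^uP_{-u}f$. It holds because every other summand in (1) lacks a variable from $u$.

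## ANOVA terms of mixed-integer two-stage integrands

A hyperplane or facet is *parallel to the $k$th axis* if the $k$th entry of its normal vanishes. The *cells* of a finite family of hyperplanes are the finitely many connected components of the complement of their union.

The first example shows why Proposition 1 matters. A piecewise polynomial structure without axis-parallel facets does not by itself imply the theorem.

**Example 1:** Let $d\ge3$, let $\rho$ be standard normal, and let $F$ be the distribution function of $S=\xi_3+\dots+\xi_d$. The indicator $g$ of $\{S>|\xi_1+\xi_2|\}$ is lower semicontinuous. It is constant on the cells of the hyperplanes $S=\pm(\xi_1+\xi_2)$, which are parallel to no axis. Yet

$$P_{-\{1,2\}}g=F(-|\xi_1+\xi_2|),$$

so $\partial_1\partial_2g_{\{1,2\}}$ has the singular part $-2F'(0)\,\delta(\xi_1+\xi_2)$.

**Assumptions:**

**(B5)** $\int|\xi|^4\rho(\xi)\,d\xi<\infty$.

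**(B6)** $\rho$ is a product of marginal densities $\rho_k\in C^1(\mathbb R)$.

**(B7)** The pieces of $f$ satisfy the geometric condition. That is, $f$ is a polynomial of degree at most two on each of finitely many Borel sets $\Xi_\nu$ covering $\mathbb R^d$, whose closures $K_\nu$ are convex polyhedra with no facet parallel to an axis.

Leövey-Römisch 18 introduce a particular cover first and then impose (B7) on it. We allow any cover with these properties and use nothing about its construction.

**Theorem:** Assume (B1)–(B7) and let $u\subsetneq\mathfrak D$. Then $f_u$ is continuously differentiable and has locally integrable weak derivatives of second order. In particular, if $|u|\le2$, then $f_u$ has all mixed first Sobolev derivatives.

The last sentence is the theorem of Leövey and Römisch. Their inclusion $u\subset\mathfrak D$ is automatically strict when $|u|\le 2$ and $d\ge3$, and it must be strict when $d=2$ (Example 2). The proof uses neither (B1) nor the differentiability of the $\rho_k$.

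Call a hyperplane *$u$-transversal* if its normal has a nonzero entry outside $u$.

**Lemma:** Let $\emptyset\ne u\subsetneq\mathfrak D$ and $n\ge1$. Let $g:\mathbb R^d\to\mathbb R$ be continuous, and let it be a polynomial of degree at most $n$ on each cell of $u$-transversal hyperplanes $E_1,\dots,E_N$. Let $w$ be measurable with $\int(1+|z|)^n|w(z)|\,dz<\infty$. Then

$$G(s)=\int g(s,z)\,w(z)\,dz$$

is continuously differentiable and has locally integrable weak derivatives of second order.

*Proof.* Choose $C$ such that

$$M(s,z)=C(1+|s|+|z|)^{n-1}$$

bounds the first and second partial derivatives of all the polynomials on the closed unit ball around $(s,z)$.

*First derivatives.* Fix $s$ and $i\in u$. By transversality, $(s,z)$ lies in a cell for almost every $z$. For such $z$, the function $g$ is a polynomial near $(s,z)$, and the line $t\mapsto(s+te_i,z)$ meets each $E_l$ at most once. Being continuous, $g$ is Lipschitz with constant $M(s,z)$ on the part $|t|\le1$ of this line. Dominated convergence gives

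$$\partial_iG(s)=\int\partial_ig(s,z)\,w(z)\,dz \tag{2}$$

for every $s$. With the same bound, it shows that (2) is continuous in $s$.

*Second derivatives.* Fix $s$ and $i,j\in u$, and put $\gamma(t)=\partial_iG(s+te_j)$ for $t\in[0,1]$. For almost every $z$, the line $t\mapsto(s+te_j,z)$ misses those $E_l$ that are parallel to the $j$th axis. It meets each of the others at a time $\tau_l(z)$. By transversality, $\tau_l$ is a *nonconstant* affine function of $z$.

For $t\in[0,1]$, the function $\partial_ig(s+te_j,z)$ has slope at most $M(s,z)$ in absolute value between these times. It jumps by at most $2M(s,z)$ at each of them. So (2) gives, for $0\le t<t'\le1$,

$$|\gamma(t')-\gamma(t)|\le\mu([t,t']),\qquad \mu(A):=\int\Big(\lambda(A)+2\sum_l\mathbf 1_A(\tau_l(z))\Big)M(s,z)\,|w(z)|\,dz, \tag{3}$$

where $\lambda$ is Lebesgue measure.

The preimage of a null set under a nonconstant affine function is null. Hence the finite Borel measure $\mu$ on $[0,1]$ is absolutely continuous. By (3), $\gamma$ is absolutely continuous and

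$$\int_0^1|\gamma'(t)|\,dt\le\mu([0,1])\le(1+2N)\int M(s,z)\,|w(z)|\,dz .$$

The right-hand side is locally bounded in $s$. By Tonelli's theorem, the pointwise derivative $\partial_j\partial_iG$ exists almost everywhere and is locally integrable. Integration by parts on the lines in direction $e_j$ shows that it is the weak derivative. $\square$

*Proof of the Theorem.* By Proposition 1, $f$ is continuous, so it is a polynomial of degree at most two on each closure $K_\nu$. In particular, $f\in L_{2,\rho}$ by (B5).

Let $E_1,\dots,E_N$ be the hyperplanes spanned by the facets of the $d$-dimensional $K_\nu$. Each cell is open, so it meets some $d$-dimensional $K_\nu$. It is connected and misses the boundary of that $K_\nu$, so it lies inside it. Thus $f$ is a polynomial of degree at most two on each cell.

Let $\emptyset\ne v\subseteq u$. Since $v\ne\mathfrak D$, every $E_l$ is $v$-transversal by (B7). The Lemma, with $n=2$ and $w=\prod_{k\notin v}\rho_k$, gives the asserted smoothness for $P_{-v}f$. The summand $v=\emptyset$ in (1) is constant, so (1) gives the same smoothness for $f_u$. $\square$

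## Complements and limits

The proof is complete, and nothing in this section is needed for it. Square integrable derivatives, which are of interest for RQMC methods, follow from the same estimate.

**Corollary:** If, in the Theorem, the $\rho_k$ are also bounded, then the first and second derivatives of $f_u$ are bounded almost everywhere by $C(1+|\xi|)$. Hence they belong to $L_{2,\rho}$.

*Proof.* By (1) it suffices to consider a nonconstant projection $G=P_{-v}f$. For first derivatives, use (2) with $n=2$.

In (3), choose a variable $z_k$ on which $\tau_l$ depends, and fix the other coordinates $z'$ of $z$. The condition $\tau_l(z)\in[t,t']$ confines $z_k$ to an interval of length at most $C(t'-t)$, on which $M(s,z)\le C(1+|s|+|z'|)$. Integrating first in $z_k$ and then in $z'$ gives

$$\mu([t,t'])\le C(1+|s|)(t'-t),$$

with constants independent of $s$. By (3), this bounds the second derivatives. $\square$

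**Example 2:** A maximum of linear forms $\ell_l$ equals $\inf\{y:\ -y\le-\ell_l(\xi)\text{ for all }l\}$. It is therefore a two-stage integrand satisfying (B1)–(B4) with $m_2=0$. The following three cases also satisfy (B5)–(B7).

(a) *The case $d=|u|=2$ must be excluded.* For $f=|\xi_1+\xi_2|$ and standard normal $\rho$, we have $\partial_1\partial_2f_{\{1,2\}}=2\delta(\xi_1+\xi_2)$.

(b) *Mixed first derivatives can fail for $|u|=3$ in every dimension $d\ge4$.* Let $\rho$ be standard normal and put

$$\sigma=\xi_1+\xi_2+\xi_3,\qquad T=2(\xi_1+\dots+\xi_d),\qquad f=\max\{T,-T,\sigma\}=|T|+(\sigma-|T|)^+.$$

The facets lie in the hyperplanes $T=0$ and $T=\pm\sigma$. With $\phi$ the density of $2(\xi_4+\dots+\xi_d)$,

$$P_{-\{1,2,3\}}f=\int|t|\,\phi(t-2\sigma)\,dt+(\sigma^+)^2\int_{-1}^1(1-|r|)\,\phi(\sigma r-2\sigma)\,dr .$$

Both integrals are smooth and positive in $\sigma$. So the second derivative in $\sigma$ jumps at $0$, and $\partial_1\partial_2\partial_3f_{\{1,2,3\}}$ is not a function.

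(c) *Square integrability does not follow from (B1)–(B7) alone.* Let $d=3$ and $f=|\xi_1+\xi_2+\xi_3|$, so that

$$\partial_1\partial_2f_{\{1,2\}}=2\rho_3(-\xi_1-\xi_2).$$

Take $\rho_1=\rho_2$ proportional to $(1+t^2)^{-3}$. Their convolution is at least a positive multiple of $(1+t^2)^{-3}$. Let $\rho_3$ consist of smooth bumps at $n=1,2,\dots$, of mass $2^{-n}$ and width $8^{-n}$. By the Cauchy–Schwarz inequality, $\rho_3^2$ has integral at least $2^n$ over the $n$th bump. Since $\sum_n2^nn^{-6}=\infty$, the mixed derivative is not in $L_{2,\rho}$.

Outside (B2)–(B4), jumps can occur, and Example 1 shows that a further condition is then needed. The Lemma supplies one through the standard device of moving a derivative onto the density.

**Proposition 2:** Let $g=\sum_\nu p_\nu\mathbf 1_{K_\nu}$ almost everywhere. Here the sum is finite, the $p_\nu$ are polynomials of degree at most two, and the $K_\nu$ are $d$-dimensional convex polyhedra without axis-parallel facets. Assume (B5), (B6) and $\int(1+|t|)^3|\rho_k'(t)|\,dt<\infty$ for all $k$. Let $u\subsetneq\mathfrak D$ satisfy:

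**(B8)** Any two linearly independent facet normals of the same $K_\nu$ remain independent when their entries in $u$ are deleted.

Then $g_u$ agrees almost everywhere with a continuously differentiable function that has locally integrable weak derivatives of second order.

*Proof.* Condition (B8) passes to subsets of $u$. By (1) and linearity, it suffices to treat $P_{-u}(p\mathbf 1_K)$ for one piece and $u\ne\emptyset$.

Fix $k\notin u$ and write the facet hyperplanes as $\xi_k=\sigma_l$, with $\sigma_l$ affine in the other variables. Then $K=\{\alpha\le\xi_k\le\beta\}$, where $\alpha$ is a maximum of some $\sigma_l$ (or $-\infty$) and $\beta$ is the minimum of the others (or $+\infty$).

Take a polynomial $R$ of degree at most three with $\partial_kR=p$. Let $\tilde g(\xi)$ be $R(\xi)$ with $\xi_k$ replaced by $\max\{\alpha,\min\{\xi_k,\beta\}\}$. Then $\tilde g$ is locally Lipschitz, and $\partial_k\tilde g=p\mathbf 1_K$ almost everywhere on each line in direction $e_k$. On such a line, $\tilde g\rho_k$ and its derivative are integrable. Integration by parts therefore gives

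$$P_{-u}(p\mathbf 1_K)(s)=\int\tilde g(s,z)\,w(z)\,dz,\qquad w(z)=-\rho_k'(z_k)\prod_{i\notin u\cup\{k\}}\rho_i(z_i).$$

Consider the hyperplanes $\xi_k=\sigma_l$, together with the hyperplanes $\sigma_l=\sigma_{l'}$ for all pairs with nonconstant difference. On each of their cells, $\tilde g$ is a polynomial of degree at most three.

Those of the first kind are $u$-transversal because $k\notin u$. For the second kind, the normals $e_k-\nabla\sigma_l$ and $e_k-\nabla\sigma_{l'}$ are distinct and have $k$th entry $1$, so they are independent. By (B8) they differ in an entry outside $u$, which is transversality. The Lemma applies with $n=3$. $\square$

## Conclusions

- With finitely many integer decisions, and primal and dual feasibility on all of $\mathbb R^d$, a mixed-integer two-stage integrand is continuous.
- Under (B1)–(B7), the theorem of Leövey and Römisch then follows from estimate (3), which treats all projections at once and uses no derivative of the density.
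- These assumptions do not give mixed first derivatives for terms of order three. For integrands with jumps, a condition on single facets already fails for order two. Condition (B8), together with a moment bound on the $\rho_k'$, restores the conclusion.
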